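# Entropy Production Far from Equilibrium and the Slowest Convergence in the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a density on the line with mean zero, variance one, fourth moment at most $\beta$ and relative entropy at most $d$. We prove that the normalized sum of $n$ independent copies has relative entropy at most $\frac12\ln(1+C\beta e^{2d}/n)$, for every $n$. Thus, up to a total loss of $\frac12\ln\beta+C$, the rescaled convolution map produces at least half a bit per step until the relative entropy is of order one. The factor $\beta e^{2d}$ is optimal for $\beta\ge3$ and $d\ge1$. The bound extends to weighted sums of independent isotropic vectors with finite entropy and no further moments, with constants depending on the dimension. On the line, for fixed $\beta\ge 3$, we find the worst case up to $o(1)$ as $n\to\infty$, uniformly in $d$. It is the relative entropy of a heat kernel on the circle.

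## Section 1. Introduction, Notation, Preliminaries

The rescaled convolution map $\rho\to\rho\circledast\rho$ sends the density of $X$ to that of $(X+X')/\sqrt2$, where $X'$ is an independent copy. Barron [Bar] showed that its iterates converge to the gaussian in relative entropy. Carlen and Soffer [CS1] bounded the entropy produced in one step from below, by compactness, in terms of the localization and the Fisher information of $\rho$. In [CS2] they look for production proportional to the relative entropy, under localization and smoothness assumptions. Their main theorem is the bound $c/n$ for the sum of $n=2^k$ copies, when the fourth moment and the Fisher information are finite. The dependence of $c$ on these data is not determined there.

We ask what the map produces when only the localization is known, and the relative entropy $D(\rho)$ is arbitrarily large. The production can then no longer be proportional to $D(\rho)$. If $\rho$ consists of narrow bumps on a lattice, the ratio of their width to their spacing grows only by $\sqrt2$ per step. After the first few steps the gain is about $\frac12\ln2$ per step, and of order $e^{2D(\rho)}$ summands are needed before the bumps merge. We prove that, up to a bounded total loss, no density is slower, although a general density may have structure on any number of scales.

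Under a spectral gap assumption, entropy production bounds and the rate $1/n$ are in [BBN, ABBN, JB], and a dimension free rate is in [Mai]. For a fixed density, the asymptotics as $n\to\infty$ are in [BCG1]. The closest earlier result is that of Bobkov, Chistyakov and Götze [BCG2]. For independent real summands, each with relative entropy at most $d$, they bound the relative entropy of the sum by $e^{c(d+1)}L_4$. Here $L_4$ is the Lyapunov ratio and $c$ is an absolute constant. We obtain the optimal factor $e^{2d}$, together with the behavior at all earlier times. We also replace the largest entropy by the average, remove the fourth moment assumption, and allow any dimension.

The number $\frac12\ln 2$ also appears in Tao's inequality for discrete entropy [Tao]. The role of lattice laws in our last theorem is analogous to their role in Esseen's asymptotic Berry–Esseen constant [Ess].

The strategy is as follows. *We count the frequencies at which the characteristic function of the sum is not small. One such frequency away from the origin generates many others by addition, while the entropy limits their total volume.* This bounds the relative entropy once $n\ge\beta e^{2d}$. Earlier times are reduced to this one by the Ornstein–Uhlenbeck flow.

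Several ingredients are borrowed. Addition of level sets of a characteristic function is the method of Halász [Hal]. Cutting a density at a quantile is from [BCG2]. Lemma 3.2 follows the method of Bonis [Bon], and the monotonicity of entropy production along the flow is from [CS1]. No result of [CS2] is used in the proofs.

A random vector in $\mathbb R^m$, or its density, is **normalized** if it has mean zero and identity covariance. Let $g_t$ be the centered gaussian density with covariance $t\,\mathrm{Id}$, and let $g=g_1$. The letter $G$ denotes a vector with density $g$, independent of everything else. For normalized $\rho$ we put
$$S(\rho)=-\int\rho\ln\rho,\qquad D(\rho)=\int\rho\ln\frac\rho g=S(g)-S(\rho),\qquad M_4(\rho)=\int|x|^4\rho,$$
$$I(\rho)=\int|\nabla\ln\rho|^2\rho,\qquad J(\rho)=\int|\nabla\ln\rho+x|^2\rho .$$
We use the same symbols for random vectors. The density of the normalized sum of $n$ copies is $\rho_n$, so $\rho_{2^k}$ is the $k$-th iterate of the map. We write $\hat f(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $m$ and may change from line to line.

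The following facts are classical [Sta, Bla, Bar, CS1].

**Lemma.** *Let $X,X_i$ be normalized and independent, with finite entropy. Put $X^t=e^{-t}X+(1-e^{-2t})^{1/2}G$. Then*
$$D(X^t)=\int_t^\infty J(X^s)\,ds\quad(t\ge0),\qquad D(X)\le\tfrac12J(X).\tag{1.1}$$
*If $\lambda_i>0$ and $\sum\lambda_i=1$, then*
$$J\Big(\sum\sqrt{\lambda_i}X_i\Big)\le\sum\lambda_iJ(X_i),\qquad D\Big(\sum\sqrt{\lambda_i}X_i\Big)\le\sum\lambda_iD(X_i).\tag{1.2}$$
*For $m=1$ we have $e^{2D(X)}\le I(X)$.*

Since $g\le1$ and $\rho\ln(1+g/\rho)\le g$, we also have
$$\int\rho\ln(1+\rho)\le D(\rho)+1.\tag{1.3}$$

Our bounds involve the heat kernel on $\mathbb R/\mathbb Z$ and its relative entropy:
$$\theta_s(y)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2s}e^{2\pi ijy},\qquad \Theta(s)=\int_0^1\theta_s\ln\theta_s .$$
Thus $\theta_s$ is the density, modulo 1, of a centered real gaussian of variance $s$. Pinsker's and Jensen's inequalities give
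$$\tfrac12e^{-4\pi^2s}\le\Theta(s)\le\ln\sum_je^{-4\pi^2j^2s}\le\tfrac12\ln(1+C/s).\tag{1.4}$$
Moreover,
$$-\frac1{2s}\le\Theta'(s)\le0,\qquad \Theta(s)=\tfrac12\ln\frac1{2\pi es}+r(s),\quad r\ge0,\quad r(0+)=0.\tag{1.5}$$
Indeed, $-2\Theta'(s)$ is the Fisher information of $\theta_s$, and reduction modulo 1 does not increase Fisher information. The term $r(s)$ is the conditional entropy of the integer nearest to the gaussian, given its residue.

Now let $X_1,\dots,X_n$ be independent normalized vectors in $\mathbb R^m$, with densities $f_i$ of finite entropy. Let $\lambda_i>0$ with $\sum\lambda_i=1$, and put
$$Y_i=\sqrt{\lambda_i}X_i,\qquad Z=\sum Y_i,\qquad \chi(y)=\min(|y|^2,|y|^4).$$
Let $d$ and $L$ be any numbers with
$$\sum\lambda_iD(X_i)\le d,\qquad \sum\mathbb E\chi(Y_i)\le L,\qquad\text{and put}\quad\tau=Le^{2d}.\tag{1.6}$$

**Main Theorem.** *There are $C,c>0$, depending only on $m$, such that*
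$$D(Z)\le CL+\Theta(c/\tau).\tag{1.7}$$
*In particular,*
$$D(Z)\le\tfrac12\ln\big(1+CLe^{2d}\big).\tag{1.8}$$

**Remark.** For $n$ copies of $\rho$ with equal weights we may take $L=M_4(\rho)/n$. With no moments beyond the second we may take $L=\frac2n\int_0^{\sqrt n}R\,\psi(R)\,dR$, where $\psi(R)=\int_{|x|\ge R}|x|^2\rho$ is the localization function of [CS1, CS2]. The first choice in (1.8) gives
$$S(\rho_{2^k})-S(\rho)\ge\min\Big\{D(\rho),\ \frac k2\ln2-\frac12\ln M_4(\rho)\Big\}-C.$$
This bounds the total production in $k$ steps, not that of each single step. For $m=1$ we also get
$$D(\rho_n)\le \frac{C\,M_4(\rho)\,e^{2D(\rho)}}{n}\le\frac{C\,M_4(\rho)\,I(\rho)}n .$$

The next two theorems concern the worst case on the line,
$$W(n,d,\beta)=\sup\{D(\rho_n):\ \rho\text{ normalized on }\mathbb R,\ D(\rho)\le d,\ M_4(\rho)\le\beta\}.$$
By (1.7), $W\le C\beta/n+\Theta(cne^{-2d}/\beta)$. Both terms are needed.

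**Theorem A (Optimality).** *For $n\ge\beta\ge3$ and $d\ge1$,*
$$W(n,d,\beta)\ge\max\Big\{\frac{c\beta}n,\ \Theta\Big(\frac{2ne^{-2d}}\beta\Big)-\frac\beta n\Big\}.$$
*The bound is realized by a mixture of two gaussians with $I(\rho)\le e^{2d}$. Consequently, for $\beta\ge3$ and $d\ge1$,*
$$c\beta e^{2d}\le\sup_nnW(n,d,\beta)\le C\beta e^{2d}.$$

Let $K$ be a nonconstant integer valued variable. Write $H(K)$ for its Shannon entropy, and call $\mathbb E(K-\mathbb EK)^4/(\operatorname{Var}K)^2$ its kurtosis. Put
$$\kappa_\beta=\inf\{e^{-2H(K)}\operatorname{Var}K:\ K\text{ has kurtosis at most }\beta\}.$$
We show below that $\kappa_\beta$ is of order $1/\beta$.

**Theorem B (Limiting profile).** *For every fixed $\beta\ge3$,*
$$\lim_{n\to\infty}\ \sup_{d\ge0}\ \big|W(n,d,\beta)-\Theta(\kappa_\beta\,ne^{-2d})\big|=0 .$$

## Section 2. Counting Resonances

Put $U_i=Y_i\mathbf 1_{\{|Y_i|\le1\}}$, $V_i=Y_i-U_i$ and $L_i=\mathbb E\chi(Y_i)=\mathbb E|U_i|^4+\mathbb E|V_i|^2$. Then
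$$\lambda_i^2\le4L_i,\qquad\sum\mathbb E|U_i|^3\le\sqrt{mL},\qquad\chi(x+y)\le16(\chi(x)+\chi(y)).\tag{2.1}$$
The first inequality follows from $\lambda_i\le\min(1,\sqrt{L_i}+L_i)$, and the second from Cauchy–Schwarz.

Define
$$\Psi(\xi)=\sum_i\big(1-|\hat f_i(\sqrt{\lambda_i}\xi)|^2\big),\qquad T_s=\{\Psi\le s^2\},\qquad A=(32L)^{-1/2}.$$
The density $p$ of $Z$ satisfies $|\hat p|\le e^{-\Psi/2}$. We think of the points of $T_s$ with $|\xi|>A$ as resonances.

**Lemma 2.1.** *The function $\sqrt\Psi$ is even and subadditive, and so is each $(1-|\hat f_i|^2)^{1/2}$. Also $\Psi(\xi)\le|\xi|^2$. If $L\le1/32$, then $\Psi(\xi)\ge|\xi|^2/2$ for $|\xi|\le A$.*

*Proof.* Let $u_i=\xi\cdot(Y_i-Y_i')$, where $Y_i'$ is an independent copy of $Y_i$. The $i$-th term of $\Psi$ equals
$$\mathbb E(1-\cos u_i)=\tfrac12\mathbb E|1-e^{iu_i}|^2.$$
Subadditivity follows from Minkowski's inequality. Next, $\sum\mathbb Eu_i^2/2=|\xi|^2$, and
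$$0\le u^2/2-(1-\cos u)\le\tfrac12\min(u^2,u^4).$$
Hence, by (2.1), $0\le|\xi|^2-\Psi(\xi)\le16L\max(|\xi|^2,|\xi|^4)$. ∎

The entropy enters through a bounded part of each density. We choose the level of the cut so that the power of $e^d$ is exactly one.

**Lemma 2.2.** *There are $M\ge1$ and functions $0\le r_i\le\min(f_i,M)$ such that $q_i=\int r_i$ and $q=\sum\lambda_iq_i$ satisfy*
$$Mq^{-(m+3)}\le Ce^{d}.\tag{2.2}$$

*Proof.* Choose the index $i$ at random with law $(\lambda_i)$, and let $\zeta=\ln(1+f_i(X_i))$. By (1.3), $\mathbb E\zeta\le d+1$. Let $Q$ be the distribution function of $\zeta$. Since $\mathbb P(Q(\zeta)\le y)\le y$, we have $\mathbb E[-\ln Q(\zeta)]\le1$. Therefore some $u\ge0$ satisfies
$$u-(m+3)\ln Q(u)\le d+m+4.$$
Take $M=e^u$ and $r_i=f_i\mathbf 1_{\{1+f_i\le M\}}$. Then $q=Q(u)$. ∎

**Theorem 2.3 (Counting).** *There is $c_0=c_0(m)\in(0,1/32]$ with the following property. Assume $L(1+\tau)^3\le c_0$ and $0<s\le L^{-1/4}$. Suppose that $T_s$ contains a point with $|\xi|>A$. Then every set $\Gamma\subset T_s$ with mutual distances greater than $A$ satisfies*
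$$\#\Gamma\le C\sqrt\tau\,s.$$
*Moreover, $T_s$ is covered by at most $C\sqrt\tau\,s$ balls of radius $3s$ with centers in $T_s$. In particular, $s\ge c/\sqrt\tau$.*

*Proof.* Put $s_1=(q^3/512L)^{1/2}\le A/4$. By (2.2), $q\ge ce^{-d/4}$, so $s_1\ge c\tau^{-3/16}L^{-5/16}$. If $c_0$ is small, this gives $s_1\ge6L^{-1/4}\ge6s$.

We first prove that
$$|T_{s_1}|\le CMq^{-m-1}s_1^m.\tag{2.3}$$
Give the index $i$ the weight $\lambda_i$. The indices with $q_i\ge q/2$ have total weight at least $q/2$. By (2.1), those with $\lambda_i>16L/q$ have total weight at most $q/4$. So
$$\mathcal I=\{i:\ q_i\ge q/2,\ \lambda_i\le16L/q\}$$
has weight $w\ge q/4$.

For $i\in\mathcal I$ let $E_i(u)=\{1-|\hat f_i|^2\le u^2\}$. Since $|\hat f_i|\le|\hat r_i|+1-q_i$, we have $|\hat r_i|\ge q_i/2$ on $E_i(\sqrt q/2)$. Since $\int r_i^2\le Mq_i$, Plancherel's theorem gives $|E_i(\sqrt q/2)|\le CM/q$.

The $j$-fold sumset of $E_i(u)$ lies in $E_i(ju)$. By the Brunn–Minkowski inequality, $|E_i(ju)|\ge j^m|E_i(u)|$. Hence
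$$|E_i(u)|\le CMq^{-1-m/2}u^m,\qquad 0<u\le\sqrt q/2 .$$
Take $u_i^2=8\lambda_is_1^2/q$, which is at most $q/4$. The set $F_i=\lambda_i^{-1/2}E_i(u_i)$ then has measure at most $CMq^{-m-1}s_1^m$.

If $\xi\in T_{s_1}$, each $i\in\mathcal I$ with $\xi\notin F_i$ contributes more than $8\lambda_is_1^2/q$ to $\Psi(\xi)$. So these indices have weight at most $q/8\le w/2$. Thus
$$\mathbf 1_{T_{s_1}}\le\frac2w\sum_{i\in\mathcal I}\lambda_i\mathbf 1_{F_i},$$
and integration gives (2.3).

The $s$-neighborhood of $T_s$ lies in $T_{s_1}$, which has finite measure. So $T_s$ is compact. Let $\xi_0\in T_s$ have maximal length; by assumption $|\xi_0|>A$. Put $N=\lfloor s_1/6s\rfloor\ge s_1/12s$, and consider the points
$$\gamma+3j\xi_0,\qquad\gamma\in\Gamma,\quad0\le j<N.$$
Their mutual distances exceed $A$. For equal $j$ this is the assumption on $\Gamma$. For different $j$ the distance is at least $3|\xi_0|-2|\xi_0|$.

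At each of these points $\sqrt\Psi\le3Ns\le s_1/2$. So the balls of radius $s_1/2$ around them are disjoint and lie in $T_{s_1}$. By (2.3) and (2.2),
$$\#\Gamma\le\frac{CMq^{-m-1}}N\le CMq^{-m-5/2}\sqrt L\,s\le C\sqrt\tau\,s .$$

Finally, take $\Gamma$ maximal. Each $\xi\in T_s$ is within $A$ of some $\gamma\in\Gamma$. Lemma 2.1 gives $|\xi-\gamma|^2\le2\Psi(\xi-\gamma)\le8s^2$, which proves the covering. The last assertion follows from $\#\Gamma\ge1$. ∎

**Corollary 2.4.** *If $L(1+\tau)^3\le c_0$, then*
$$|\hat p(\xi)|\le e^{-|\xi|^2/4}+h(\xi)+e^{-1/(2\sqrt L)},\qquad\text{where }\ \|h\|_1\le C\sqrt\tau\,e^{-c/\tau}.$$

*Proof.* Put $s_0=L^{-1/4}$. The first term covers $|\xi|\le A$, and the last covers $\Psi>s_0^2$. Let $h=e^{-\Psi/2}$ on the remaining set, and $h=0$ elsewhere. By Theorem 2.3,
$$\|h\|_1=\int_0^\infty se^{-s^2/2}\,\big|T_{\min(s,s_0)}\cap\{|\xi|>A\}\big|\,ds\le C\sqrt\tau\int_{c/\sqrt\tau}^\infty s^{m+2}e^{-s^2/2}\,ds .\qquad∎$$

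## Section 3. From Fourier Bounds to Entropy

In this section we prove the Main Theorem for $\tau\le1$.

**Theorem 3.1.** *If $\tau\le1$, then $D(Z)\le C(L+e^{-c/\tau})$.*

We compare $Z$ with sums in which whole blocks of summands are replaced by gaussians. No pointwise lower bound on the density of $Z$ is needed. The comparison sums are controlled by the following lemma.

**Lemma 3.2.** *Let $L\le1/2$ and let $B$ be a set of indices. Put $Z'=\sum_{i\in B}Y_i+\sigma G$, where $\sigma^2=1-\sum_{i\in B}\lambda_i$. If $\sigma\ge\sigma_0>0$, then $D(Z')\le C(m,\sigma_0)L$.*

*Proof.* Constants in this proof may depend on $\sigma_0$. The score of $Z'$ is $-\mathbb E[G\,|\,Z']/\sigma$. Therefore
$$J(Z')=\mathbb E\Big|\,\mathbb E\Big[\sum_{i\in B}(Y_i-\lambda_iG/\sigma)\,\Big|\,Z'\Big]\Big|^2 .$$
Let $\mathbf 1_i$ be the indicator of $\{|Y_i|\le1\}$, and put $b_i=\mathbb EU_i/\mathbb E\mathbf 1_i$. We have $\mathbb E\mathbf 1_i\ge1/2$ and $|\mathbb EU_i|=|\mathbb EV_i|\le L_i$. So $|b_i|\le2L_i$. Put
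$$\tilde U_i=U_i-b_i\mathbf 1_i,\qquad Q_i=\exp\Big(-\frac{U_i\cdot G}\sigma-\frac{|U_i|^2}{2\sigma^2}\Big).$$
The vector $\tilde U_i$ is centered, and it vanishes unless $U_i=Y_i$. For bounded $\varphi$, a shift of $G$ gives
$$\mathbb E[\tilde U_iQ_i\varphi(Z')]=\mathbb E[\tilde U_i\varphi(Z'-Y_i)]=0,$$
because $Z'-Y_i$ is independent of $Y_i$. Hence
$$J(Z')\le\mathbb E\Big|\sum_{i\in B} R_i\Big|^2,\qquad R_i=Y_i-\lambda_iG/\sigma-\tilde U_iQ_i.$$

Write $Q_i=1-U_i\cdot G/\sigma+N_i$, where $|N_i|\le C|U_i|^2e^{C|G|}$. Then
$$R_i=V_i+b_i\mathbf 1_iQ_i+(U_i\otimes U_i-\lambda_i\mathrm{Id})G/\sigma-U_iN_i .$$
Using (2.1) and $\mathbb E\,U_i\otimes U_i-\lambda_i\mathrm{Id}=-\mathbb E\,V_i\otimes V_i$, we obtain
$$\mathbb E|R_i|^2\le CL_i,\qquad|\mathbb E[R_i\,|\,G]|\le Ce^{C|G|}\big(L_i+\mathbb E|U_i|^3\big).$$
Given $G$, the $R_i$ are independent. So, again by (2.1),
$$J(Z')\le\sum\mathbb E|R_i|^2+\mathbb E\Big|\sum\mathbb E[R_i\,|\,G]\Big|^2\le CL .$$
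Now apply (1.1). ∎

*Proof of Theorem 3.1.* We have $d\le\frac12\ln(1/L)$, and $D(Z)\le d$ by (1.2). So we may assume that $L$ is smaller than any given constant depending on $m$.

Put $k=m+12$. Since $\lambda_i\le2\sqrt L\le1/2k$, we can divide the indices into $k$ blocks, with weights $\Lambda_0,\dots,\Lambda_{k-1}$ all at least $1/2k$. In each block the weighted average of the $D(X_i)$ is at most $2kd$. In at least one block it is at most $d$, and we call this block 0.

Let $p_j$ be the density of the sum of the $Y_i$ in block $j$, and put
$$e_j=p_j-g_{\Lambda_j},\qquad F=e_0*\cdots*e_{k-1},\qquad\phi(u)=u\ln(1+u).$$
By (1.2) and (1.3),
$$\int\phi(p_j)\le C(1+d).\tag{3.1}$$

*Reduction to $F$.* The function $\phi$ is convex and increasing on $[0,\infty)$, and $\phi(\sum_1^Nu_j)\le N\sum_1^N\phi(u_j)$. For $u\ge-1$,
$$\tfrac12\phi(|u|)\le(1+u)\ln(1+u)-u\le2\phi(|u|).$$
Thus $D(f)$ and $\int\phi(|f-g|/g)\,g$ agree within a factor 2, for every density $f$.

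For a set $\mathcal B$ of blocks, let $p^{\mathcal B}$ be the density of $Z$ with these blocks replaced by gaussians of the same covariance. Expanding $F$ gives
$$p-g=F-\sum_{\mathcal B\ne\emptyset}(-1)^{|\mathcal B|}(p^{\mathcal B}-g).$$
By Lemma 3.2, $D(p^{\mathcal B})\le CL$ for $\mathcal B\neq\emptyset$. Since $1+|F|/g\le(1+|F|)/g$, we conclude that
$$D(Z)\le CL+C\int\phi(|F|)+C\int(1+|x|^2)|F| .\tag{3.2}$$

*Splitting of $F$.* Apply Corollary 2.4 to block 0, rescaled to total weight one, with parameters $4k^2L$ and $d$. For some $c_1=c_1(m)>0$ this gives
$$|\hat e_0(\xi)|\le2e^{-c|\xi|^2}+h(\xi)+e^{-2b},\qquad\|h\|_1\le Ce^{-c/\tau},\qquad b=c_1/\sqrt L.\tag{3.3}$$
Taylor's formula and (2.1) give, for every $j$,
$$|\hat e_j(\xi)|\le\sum_i\big(|\xi|^3\mathbb E|U_i|^3+|\xi|^2\mathbb E|V_i|^2+\lambda_i^2|\xi|^4\big)\le C\sqrt L\,(1+|\xi|^4).\tag{3.4}$$
In each of the last seven blocks write $e_j=e_j'+p_j''$, where $p_j''=p_j\mathbf 1_{\{p_j>e^b\}}$. Then $\|e_j'\|_1\le2$ and $\|e_j'\|_2^2\le Ce^b$. By (3.1),
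$$\|p_j''\|_1\le C(1+d)/b\le CL^{1/3}.$$
Expand these seven factors. Write $F=v+w$, where $v$ collects the terms with at least two factors $e_j'$.

We bound each term of $v$ by the integral of the modulus of its Fourier transform, using (3.3) for $\hat e_0$. Against the first term of (3.3) we use (3.4) for $j=1,\dots,m+4$. Against the second we bound all other factors by 2. Against the third we use Cauchy–Schwarz on two factors $\hat e_j'$. The result is
$$\|v\|_\infty\le C\big(L^{(m+4)/2}+e^{-c/\tau}+e^{-b}\big)\le C\eta^{(m+4)/2},\qquad\eta=L+e^{-c_2/\tau},$$
for a small $c_2=c_2(m)>0$. In particular, $\int\phi(|v|)\le\|v\|_\infty\|v\|_1\le C\eta$.

Each term of $w$ has at least six factors $p_j''$. So $|w|\le(p_0+g_{\Lambda_0})*\mu$, where $\mu\ge0$ has mass at most $CL^2\le1$. Jensen's inequality and (3.1) give
$$\|w\|_1\le CL^2,\qquad\int\phi(|w|)\le CL^2(1+d)\le CL .$$
Hence $\int\phi(|F|)\le C\eta$.

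*The tails.* We have $|F|\le\sum_{\mathcal B}p^{\mathcal B}$. A vector with density $p^{\mathcal B}$ can be written as $U+V$, where $V$ is a sum of terms $V_i-\mathbb EV_i$, and $U$ consists of the terms $U_i-\mathbb EU_i$ and the gaussian part. Then $\mathbb E|V|^2\le L$ and $\mathbb E|U|^4\le C$. Also
$$|U+V|^2\mathbf 1_{\{|U+V|>R\}}\le16|U|^4/R^2+4|V|^2.$$
Take $R=\eta^{-1/2}\ge1/2$ and split the integral at $|x|=R$:
$$\int(1+|x|^2)|F|\le C\big(R^{m+2}\|v\|_\infty+R^2\|w\|_1+R^{-2}+L\big)\le C\eta .$$
The theorem follows from (3.2). ∎

## Section 4. Entropy Production

The range $\tau>1$ is reduced to Theorem 3.1 by the fact that smoothing the summands can only decrease the entropy produced. Run the Ornstein–Uhlenbeck flow on each $X_i$, with independent gaussians. Then $\sum\sqrt{\lambda_i}X_i^t$ has the law of $Z^t$. Put $d(t)=\sum\lambda_iD(X_i^t)$. By (1.1), $d(t)$ is continuous and decreases to 0. By (1.1) and (1.2),
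$$D(Z)-D(Z^t)=\int_0^tJ(Z^s)\,ds\le d(0)-d(t).\tag{4.1}$$

**Proof of the Main Theorem.** The right sides of (1.7) and (1.8) increase with $L$ and $d$. So we may assume equality in (1.6), and then $L\le m$.

By (2.1), localization propagates along the flow: for some $C_1=C_1(m)\ge1$ and all $t$,
$$\sum\mathbb E\chi(\sqrt{\lambda_i}X_i^t)\le16L+C\sum\lambda_i^2\le C_1L .$$
We claim that
$$D(Z)\le\tfrac12\ln\tau+C\qquad\text{if }\tau>1.\tag{4.2}$$
If $C_1L\ge1$, this follows from $D(Z)\le d$. Otherwise choose $t$ so that $C_1Le^{2d(t)}=1$. Theorem 3.1 gives $D(Z^t)\le C$. Then (4.1) gives
$$D(Z)\le C+d+\tfrac12\ln(C_1L),$$
which is (4.2).

If $\tau$ is below a small constant $\tau_1$, the term $Ce^{-c/\tau}$ of Theorem 3.1 is at most $\Theta(c'/\tau)$ for small $c'$, by (1.4). If $\tau\ge\tau_1$, Theorem 3.1 and (4.2) give $D(Z)\le\frac12\ln\tau+C$. By (1.5), this too is at most $\Theta(c'/\tau)$ for small $c'$. This proves (1.7).

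Finally, since $L\le\min(m,\tau)$, (1.4) gives
$$e^{2D(Z)}\le e^{CL}(1+C\tau)\le1+C'\tau.\qquad∎$$

## Section 5. The Slowest Densities I - Lower Bounds

From now on $m=1$. Let $K$ be integer valued, with variance $\sigma^2>0$ and kurtosis at most $\beta$, where $\beta\ge3$. Let $\rho$ be the density of
$$\frac{K-\mathbb EK+\varepsilon G}{(\sigma^2+\varepsilon^2)^{1/2}}.\tag{5.1}$$

**Lemma 5.1.** *This density satisfies $M_4(\rho)\le\beta$ and $e^{2D(\rho)}\le I(\rho)\le1+\sigma^2/\varepsilon^2$. For fixed $K$, we have $\varepsilon^2e^{2D(\rho)}\to\sigma^2e^{-2H(K)}$ as $\varepsilon\to0$. For all $n$,*
$$D(\rho_n)\ge\Theta(n\varepsilon^2)-\frac1{6n\sigma^2}.\tag{5.2}$$

*Proof.* Adding a gaussian moves the kurtosis toward 3. The Fisher information of $K+\varepsilon G$ is at most $\varepsilon^{-2}$. The difference $S(K+\varepsilon G)-S(\varepsilon G)$ is the mutual information of $K$ and $K+\varepsilon G$. It is at most $H(K)$, and it tends to $H(K)$ by lower semicontinuity. This proves all but (5.2).

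Now $D(\rho_n)$ is the relative entropy of $K_1+\dots+K_n+\varepsilon\sqrt n\,G$ with respect to the gaussian of the same mean and variance. Reduction modulo 1 does not increase relative entropy. The first law becomes $\theta_{n\varepsilon^2}$. The second becomes a translate of $\theta_{n(\sigma^2+\varepsilon^2)}$, which is bounded by
$$1+2\sum_{j\ge1}e^{-2\pi^2j^2n\sigma^2}\le1+\frac1{6n\sigma^2}.$$
This gives (5.2). ∎

**Proof of Theorem A.** Let $K$ be a Bernoulli variable with parameter $a<1/2$, where $\sigma^2=a(1-a)=1/(\beta+3)$. Its kurtosis is $\sigma^{-2}-3=\beta$. Take $\varepsilon^2=\sigma^2/(e^{2d}-1)$, which is at most $2e^{-2d}/\beta$. Then $I(\rho)\le e^{2d}$, and (5.2) gives the second lower bound.

For the first, let $\alpha(u)$ be the continuous argument of $\mathbb Ee^{iu(K-a)}$, with $\alpha(0)=0$. Direct differentiation gives
$$\alpha'(u)=-\frac{\sigma^2(1-2a)(1-\cos u)}{1-2\sigma^2(1-\cos u)} .$$
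Since $\sigma^2\le1/6$ and $(1-2a)^2\ge1/3$, the quantity $|\alpha(u)|$ is comparable to $\sigma^2u^3$ on $[0,1]$.

The argument of $\hat\rho_n(\xi)$ is $n\alpha(u)$, where $u=\xi/\sqrt{n(\sigma^2+\varepsilon^2)}$ is comparable to $\xi\sqrt{\beta/n}$. Fix a small absolute constant $\xi>0$. For $n\ge\beta$ we then have
$$u\le1,\qquad|\hat\rho_n(\xi)|\ge\tfrac12,\qquad c\sqrt{\beta/n}\le|n\alpha(u)|\le1.$$
Therefore $\|\rho_n-g\|_1\ge|\operatorname{Im}\hat\rho_n(\xi)|\ge c\sqrt{\beta/n}$. Pinsker's inequality gives $D(\rho_n)\ge c\beta/n$.

At $n=\lceil\beta e^{2d}\rceil$ the two lower bounds give
$$nW\ge\max\{c\beta,\ \Theta(4)\beta e^{2d}-\beta\}\ge c'\beta e^{2d}.$$
The upper bound on $\sup_n nW$ follows from (1.8). ∎

We shall also need the following properties of $\kappa_\beta$.

**Lemma 5.2.** *On $[3,\infty)$ the function $\beta\to\kappa_\beta$ is right continuous, and*
$$\frac6{\pi e(\beta+15)}\le\kappa_\beta\le\min\Big\{\frac1{2\pi e},\frac1{\beta+3}\Big\}.$$

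*Proof.* For an independent copy $K'$ we have $\mathbb E(K-K')^4\ge\mathbb E(K-K')^2$. So kurtosis at most $\beta$ forces $\sigma^2\ge1/(\beta+3)$. Adding an independent uniform variable on $[0,1]$ to $K$ shows that
$$e^{2H(K)}\le2\pi e\,(\sigma^2+1/12).\tag{5.3}$$
These two facts give the lower bound. The upper bounds come from the Bernoulli variable above and from symmetric binomial variables. The latter have kurtosis below 3, and $\sigma^2e^{-2H}\to1/2\pi e$ along them.

For right continuity, take $K_j$ with kurtosis at most $\beta+o(1)$. If their variances tend to infinity, (5.3) gives
$$\liminf e^{-2H(K_j)}\operatorname{Var}K_j\ge1/2\pi e\ge\kappa_\beta.$$
If the variances are bounded, shift the $K_j$ by integers so that their fourth moments are bounded. A subsequence converges in law, together with its variances and entropies. The limit is nonconstant, and by Fatou's lemma its kurtosis is at most $\beta$. So the limiting value is again at least $\kappa_\beta$. ∎

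## Section 6. The Slowest Densities II - The Limiting Profile

We now show that, when $n$ is comparable to $e^{2d}$, no density is asymptotically slower than those of the form (5.1).

**Theorem 6.1.** *Fix $\beta\ge3$. Along a sequence $n\to\infty$, let $\rho=\rho^{(n)}$ be normalized densities on $\mathbb R$ with $M_4(\rho)\le\beta$ and $D(\rho)\le d_n$. Suppose $ne^{-2d_n}\to t\in(0,\infty)$. Then*
$$\limsup D(\rho_n)\le\Theta(\kappa_\beta t).$$

Pass to a subsequence along which the upper limit is a limit, and fix a free ultrafilter on it. Until the end of the proof of Theorem 6.1, limits are taken along this ultrafilter, and estimates are asserted on sets of $n$ belonging to it. Constants may depend on $\beta$ and $t$.

Let $X$ have density $\rho$, and write $p=\rho_n$. We use Section 2 with $L=\beta/n$ and $d=d_n$. Then $\tau$ is bounded, so Theorem 2.3 applies. Also
$$A=\sqrt{n/32\beta},\qquad\Psi(\xi)=n\big(1-|\hat\rho(\xi/\sqrt n)|^2\big).$$

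By Lemma 2.1, the sequences $(\xi_n)$ with $\lim\Psi(\xi_n)<\infty$ form a group. Let $\mathcal G$ be its quotient by the subgroup of sequences with $\lim|\xi_n|<\infty$. The group $\mathcal G$ is torsion free. By Lemma 2.1, a representative of a nonzero class satisfies $|\xi_n|>A$.

**Lemma 6.2.** *For each nonzero class in $\mathcal G$ there are a representative $(\xi_n)$, real numbers $a_n$, a number $v\ge\kappa_\beta t$ and a probability measure $\nu$ on $\mathbb R/\mathbb Z$ with the following property. Put $\theta=\theta_v*\nu$ and $c_j=\int_0^1e^{2\pi ijy}\theta(y)\,dy$. Then for each integer $j$, uniformly for bounded $u$,*
$$\hat p(j\xi_n+u)=e^{2\pi ijna_n}\,c_j\,e^{-u^2/2}+o(1).\tag{6.1}$$

*Proof.* Take any representative, and minimize $\Psi$ over an interval of large fixed length centered at it. By Lemma 2.1 the minimum is attained at an interior point $\xi_n$. Put $\omega=\xi_n/(2\pi\sqrt n)$. Then $|\omega|\ge c$.

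Define $a_n$ by $\hat\rho(2\pi\omega)=e^{2\pi ia_n}|\hat\rho(2\pi\omega)|$, and write
$$\omega X-a_n=K+\eta,\qquad K\in\mathbb Z,\quad-\tfrac12\le\eta<\tfrac12 .$$
Since $8\,\mathbb E\eta^2\le\mathbb E(1-\cos2\pi\eta)=1-|\hat\rho(2\pi\omega)|$, we have $\mathbb E\eta^2=O(1/n)$. The choice of $a_n$ and the equation $\Psi'(\xi_n)=0$ give
$$\mathbb E\sin2\pi\eta=0,\qquad\mathbb E[X\sin2\pi\eta]=0.\tag{6.2}$$

The measures $\mu_n(dy)=ny^2\,\mathbb P(\eta\in dy)$ have bounded mass. So they converge weakly to a measure $\mu$ on $[-\frac12,\frac12]$. Put $v=\mu(\{0\})$. The function
$$F_j(y)=\frac{e^{2\pi ijy}-1-ij\sin2\pi y}{y^2}$$
is continuous, with $F_j(0)=-2\pi^2j^2$. By (6.2),
$$n\,\mathbb E(e^{2\pi ij\eta}-1)=\int F_j\,d\mu_n\longrightarrow-2\pi^2j^2v+\int_{y\ne0}F_j\,d\mu .$$
By the Lévy–Khinchin formula, the exponential of the last integral equals $\int e^{2\pi ijy}\,d\nu$ for a probability measure $\nu$ independent of $j$.

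Next, $n\,\mathbb E(e^{iuX/\sqrt n}-1)\to-u^2/2$. By (6.2), Hölder's inequality and the bound on the fourth moment,
$$\big|\mathbb E[(e^{2\pi ij\eta}-1)(e^{iuX/\sqrt n}-1)]\big|=O\Big(\frac{\mathbb E|X|\eta^2}{\sqrt n}+\frac{\mathbb EX^2|\eta|}n\Big)=O(n^{-5/4}).$$
Since
$$\hat p(j\xi_n+u)=e^{2\pi ijna_n}\big(\mathbb E\,e^{2\pi ij\eta+iuX/\sqrt n}\big)^n,$$
we obtain (6.1).

It remains to prove $v\ge\kappa_\beta t$. Fix $s,\delta>0$, and bound $S(\eta)$ by its cross entropy with the density
$$\big(1-\tfrac1n\big)g_{s/n}+\tfrac1n\mathbf 1_{[-1/2,1/2]}.$$
Keep the first term on $\{|\eta|\le\delta\}$. Keep the second on the complement, which has probability $O(1/n)$. This gives
$$S(\eta)+\tfrac12\ln n\le\tfrac12\ln(2\pi s)+\frac{\mu([-\delta,\delta])}{2s}+o(1).$$
Let $\delta\to0$ and take the infimum over $s$. We find $\lim ne^{2S(\eta)}\le2\pi ev$.

Since $\mathbb E\eta^4\to0$ and $|\omega|\ge c$, the variable $K$ has variance $(1+o(1))\omega^2$ and kurtosis at most $\beta+o(1)$. Lemma 5.2 gives $e^{2H(K)}\le(1+o(1))\,\omega^2/\kappa_\beta$. Finally, $S(\omega X)\le H(K)+S(\eta)$. Therefore
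$$2\pi e\,ne^{-2d_n}\le ne^{2S(X)}\le\frac{1+o(1)}{\kappa_\beta}\,ne^{2S(\eta)} .$$
In the limit, $t\le v/\kappa_\beta$. ∎

**Lemma 6.3.** *The group $\mathcal G$ is trivial or infinite cyclic.*

*Proof.* Suppose $\gamma,\gamma'\in\mathcal G$ are independent over $\mathbb Z$. The $N^2$ classes $j\gamma+j'\gamma'$, $1\le j,j'\le N$, have representatives in $T_s$ with $s=O(N)$. Their mutual distances exceed $A$. Theorem 2.3 gives $N^2=O(N)$, which is impossible. So $\mathcal G$ is isomorphic to a subgroup of $\mathbb Q$.

Fix a nonzero class $\gamma$ with representative $(\zeta_n)$. If $\gamma=j\gamma'$, then Lemma 6.2, applied to $\gamma'$, gives
$$0<\exp\big(-\tfrac12\lim\Psi(\zeta_n)\big)=\lim|\hat p(\zeta_n)|\le e^{-2\pi^2j^2\kappa_\beta t}.$$
So $\gamma$ is divisible by only finitely many integers. A subgroup of $\mathbb Q$ containing such an element is cyclic. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.2 to a generator of $\mathcal G$, and put
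$$\tilde p(x)=g(x)\,\theta\Big(\frac{\xi_nx}{2\pi}-na_n\Big),\qquad\Omega_N=\{j\xi_n+u:\ |j|\le N,\ |u|\le N\}.$$
The Fourier transform of $\tilde p$ is
$$\sum_jc_j\,e^{2\pi ijna_n}\,e^{-(\xi-j\xi_n)^2/2}.$$
If $\mathcal G$ is trivial, take $\theta=1$ and $\Omega_N=[-N,N]$. Then (6.1) is needed only for $j=0$, where it is the usual central limit theorem.

Put $s_0=(n/\beta)^{1/4}$ and $b=s_0^2/4$. Write $p=p'+p''$, where $p'$ is the contribution of the event $\{\rho(X_1)\le e^b,\ \rho(X_2)\le e^b\}$. By (1.3), $\|p''\|_1=O(n^{-1/2}\ln n)$. Moreover, $p''$ is the convolution of a measure of this mass with the density of $(X_3+\dots+X_n)/\sqrt n$. So Jensen's inequality, (1.2) and (1.3) give
$$\int p''\ln(1+p'')=O(n^{-1/2}\ln^2n).\tag{6.3}$$

We claim that $\|p'-\tilde p\|_\infty\to0$. With $r=\rho\mathbf 1_{\{\rho\le e^b\}}$ and $n\ge6$, we have
$$|\widehat{p'}(\xi)|\le|\hat r(\xi/\sqrt n)|^2e^{-\Psi(\xi)/3}.$$
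By Lemma 2.1 and Theorem 2.3, for $s\le s_0$ the set $T_s$ is covered by at most $1+Cs$ intervals of length $6s$ with centers in $T_s$. Using Plancherel's theorem on $\{\Psi>s_0^2\}$, we get for fixed $s\ge1$
$$\int_{\mathbb R\setminus T_s}|\widehat{p'}|\le C\int_s^\infty u^3e^{-u^2/3}\,du+2\pi\sqrt n\,e^{b-s_0^2/3}.$$
The last term tends to zero, and the first is small for large $s$.

For fixed $s$, the centers of the intervals form finitely many sequences, each of which represents an element of $\mathcal G$. Hence $T_s\subset\Omega_N$ for some fixed $N$. Thus $\widehat{p'}$ has small $L^1$ norm outside $\Omega_N$ when $N$ is large. The same holds for the transform of $\tilde p$, because $\sum|c_j|<\infty$. On $\Omega_N$ the difference of the two transforms tends to zero uniformly, by (6.1) and $\|p''\|_1\to0$. Fourier inversion proves the claim.

In particular, $p'$ and $\tilde p$ are uniformly bounded. By convexity,
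$$p\ln p\le p'\ln p'+p''(1+\ln p),$$
so (6.3) gives $\int p\ln p\le\int p'\ln p'+o(1)$.

For a uniformly bounded function $f\ge0$ with bounded second moment, Hölder's inequality gives
$$\int_{|x|>R}|f\ln f|\le C\int_{|x|>R}f^{3/4}\le CR^{-5/4}.$$
Hence the claim implies $\int p'\ln p'-\int\tilde p\ln\tilde p\to0$. Finally, averaging over the rapid oscillation of $\theta$ gives
$$\int\tilde p\ln\tilde p\to\int g\ln g+\int_0^1\theta\ln\theta .$$
Since $D(p)=\int p\ln p-\int g\ln g$, Jensen's inequality and Lemma 6.2 yield
$$\lim D(p)\le\int_0^1\theta\ln\theta\le\Theta(\kappa_\beta t).\qquad∎$$

**Completion of the Proof of Theorem B.** Write $\kappa=\kappa_\beta$. It suffices to prove that $W(n,d_n,\beta)-\Theta(\kappa t_n)\to0$ along every sequence $n\to\infty$ for which $t_n=ne^{-2d_n}$ has a limit $t\in[0,\infty]$.

If $t=\infty$, both terms tend to zero, by (1.8) and (1.4). So let $t<\infty$. Then $d_n\to\infty$.

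For the lower bound, fix $\kappa'>\kappa$. Choose $K$ with kurtosis at most $\beta$ and $e^{-2H(K)}\operatorname{Var}K<\kappa'$. Take $\varepsilon^2=\kappa'e^{-2d_n}$ in (5.1). By Lemma 5.1, $D(\rho)\le d_n$ for large $n$. Then (5.2) and (1.5) give
$$W(n,d_n,\beta)\ge\Theta(\kappa't_n)-o(1)\ge\Theta(\kappa t_n)-\tfrac12\ln(\kappa'/\kappa)-o(1).$$
Now let $\kappa'\to\kappa$.

The upper bound for $t>0$ is Theorem 6.1. For $t=0$, note that the Ornstein–Uhlenbeck flow preserves the condition $M_4\le\beta$, since $\beta\ge3$. So (4.1) gives
$$W(n,d,\beta)\le W(n,d',\beta)+d-d',\qquad0<d'<d .$$
Fix $t'>0$ and take $d'=\frac12\ln(n/t')$. By Theorem 6.1 and (1.5),
$$W(n,d_n,\beta)\le\Theta(\kappa t')+\tfrac12\ln\frac{t'}{t_n}+o(1)\le\Theta(\kappa t_n)+r(\kappa t')+o(1),$$
where $r$ is the remainder in (1.5). Letting $t'\to0$ completes the proof. ∎
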